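# Estimation below the detection limit when the locations depend on the noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal that recurs at unknown, well-separated locations in white Gaussian noise can be estimated at any noise level $\sigma$, provided the locations are independent of the noise. We determine how far this independence can be relaxed for a single one-dimensional signal, measuring dependence by mutual information per occurrence. Fix two signals that have the same nonzero sum and are not translates, and fix any density $\rho>0$ of occurrences below the packing limit. As $\sigma\to\infty$, the least dependence under which the two signals generate data with exactly the same law has order $\sigma^{-4}$ if they share a power spectrum, and order $\sigma^{-2}$ otherwise. Below these scales, autocorrelations distinguish them. Above, no method can in the worst case, even from an infinite observation with known density and exactly white noise of known variance. With unrestricted dependence, the largest distance between indistinguishable signals of fixed length has order $\sigma\sqrt{\log(1/\rho)}$ as $\rho\to0$, the order of the detection limit itself.

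## 1 Introduction

We consider the recovery of a short signal $x$ from a long sequence $y$ in which it recurs, at unknown locations, on top of Gaussian noise of variance $\sigma^2$. Bendory, Boumal, Leeb and Singer [5] showed that, for well-separated occurrences, the first three autocorrelations of $y$ determine $x$ however large $\sigma$ is. Estimation thus remains possible when no single occurrence can be found. They take the background to be independent of the signal, and they ask what can be done when it is not [5, Section 5]. The concern is natural: the firing of a neuron, for instance, is correlated with the activity around it.

We study a mild form of dependence. The noise stays exactly white and Gaussian, and its variance and the density of the occurrences are known. Only the choice of locations may be influenced by the noise. This biases the autocorrelations, but one might hope to remove the bias, since whiteness of the noise imposes infinitely many further constraints on the data. Hence the question:

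*How much may the locations depend on the noise before the signal is lost?*

Let $\kappa$ be the mutual information between locations and noise, per occurrence. If $\kappa\ll\sigma^{-4}$, the first three autocorrelations remain accurate (Proposition 3.1). Our main result, Theorem 3.2, shows that no method improves on this exponent. Take any two signals with the same nonzero sum and the same power spectrum, such as $(3,1,2)$ and $(2,1,3)$, and any positive density below the packing limit. For all large $\sigma$, we construct one stationary sequence $y$ that is explained exactly by either signal, with $\kappa=O(\sigma^{-4})$ in both explanations. If the sums agree but the power spectra differ, the critical order is $\sigma^{-2}$.

The construction sweeps along a sample of white noise, adding copies of one signal and subtracting copies of the other, so that the result is again white noise. Section 2 defines the model, Section 3 states the results, and Section 4 carries out the construction.

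## 2 Model and related literature

Fix $L\ge2$, and regard $x\in\mathbb R^L$ as a sequence on $\mathbb Z$ that vanishes outside $\{0,\dots,L-1\}$. The data are
$$y=x*s+\varepsilon .$$
A *placement* with noise level $\sigma$ and density $\rho>0$ is a stationary ergodic process $(s,\varepsilon)$ on $\mathbb Z$ such that:

- the entries of $\varepsilon$ are i.i.d. $\mathcal N(0,\sigma^2)$;
- $s$ is binary, $\mathbb P(s[0]=1)=\rho$, and any two ones of $s$ are at least $2L-1$ apart.

The last condition leaves $L-1$ empty entries between occurrences, as in [5, 6]. It forces $\rho\le 1/(2L-1)$, the *packing limit*. The *dependence* of a placement is
$$\limsup_{N\to\infty}\frac{I\big(s[0{:}N];\,\varepsilon[0{:}N]\big)}{\rho N},$$
where $I$ is mutual information and $[0{:}N]$ denotes the entries $0,\dots,N-1$.

Fix $\sigma$ and $\rho$. We call $x,x'\in\mathbb R^L$ *$\kappa$-confusable* if there are placements $(s,\varepsilon)$ and $(s',\varepsilon')$, both with these parameters and with dependence at most $\kappa$, such that $x*s+\varepsilon$ and $x'*s'+\varepsilon'$ have the same law. Let $\kappa^*(x,x')$ be the infimum of such $\kappa$. Let $\operatorname{dist}(x,x')$ be the least Euclidean distance between $x$ and a translate of $x'$. For a confusable pair and any observation length, every estimator errs by at least $\operatorname{dist}(x,x')/2$, with probability at least $1/2$, under one of the two models.

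The problem of [5] is now called multi-target detection [6]. Later work has relaxed the spacing condition [9], studied the sample complexity [1, 2], and allowed off-grid locations and correlated noise [10]. In these works the locations are deterministic or independent of the noise. Balanov, Zabatani and Bendory [3] analyze the bias of reconstructions from pure-noise patches selected by template matching. Their results concern a particular pipeline rather than all estimators. We know of no earlier identifiability threshold for noise-dependent locations.

The closest constructions come from adversarial testing [11, 13]. In particular, Smirnov [13] perturbs each entry of a Gaussian sample by $\pm a$ or $0$, using a reversible Markov step that preserves its law. We borrow the idea of a law-preserving perturbation, and Appendix C uses a step of the same kind. Our main theorem needs a different mechanism: the perturbations are separated copies of two prescribed signals, each with a fixed sign, and they must carry as little information as possible.

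The proof of Proposition 3.1 adapts the information bound on selection bias of Russo and Zou [12]. The construction uses the derivative identity for box splines [8]. Its form, a sweep whose output has the law of its input, is modeled on Burke's theorem for queues [7].

## 3 Autocorrelation analysis and its limits

### 3.1 Autocorrelations under weak dependence

Write
$$a_x^d[\ell_1,\dots,\ell_{d-1}]=\sum_i x[i]x[i+\ell_1]\cdots x[i+\ell_{d-1}],\qquad a_y^d[\ell_1,\dots,\ell_{d-1}]=\mathbb E\,y[0]y[\ell_1]\cdots y[\ell_{d-1}].$$
By ergodicity, $a_y^d$ is the almost sure limit of the empirical autocorrelation of the data.

**Proposition 3.1.** *Suppose that the dependence is at most $\kappa\in(0,1]$. Then $a_y^1=\rho a_x^1$ and, for $0\le\ell,\ell_1,\ell_2\le L-1$,*
$$\big|a_y^2[\ell]-\rho a_x^2[\ell]-\sigma^2\delta[\ell]\big|\le18\rho\|x\|_1\sigma\sqrt\kappa,$$
$$\big|a_y^3[\ell_1,\ell_2]-\rho a_x^3[\ell_1,\ell_2]-\sigma^2a_y^1(\delta[\ell_1]+\delta[\ell_2]+\delta[\ell_1-\ell_2])\big|\le27\rho\big(\|x\|_2^2\sigma+\|x\|_1\sigma^2\big)\sqrt\kappa .$$

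*Proof.* See Appendix A. □

If $x[0]x[L-1]\ne0$, then $x[k]=a_x^3[k,L-1]/a_x^2[L-1]$ [5, Proposition 3.1]. Applied to the debiased autocorrelations of the data, this formula has limiting error $O(\sigma^2\sqrt\kappa)$ when $\sigma\ge1$ and $\sigma^4\kappa$ is small. After zeros are trimmed, the formula also shows that $a_x^2$ and $a_x^3$ determine every signal up to translation.

### 3.2 The critical dependence

Since $a_y^1=\rho a_x^1$ for every placement, confusable signals have the same sum.

**Theorem 3.2.** *Let $x,x'\in\mathbb R^L$ have the same nonzero sum and not be translates of each other, and let $0<\rho<1/(2L-1)$. Put $d=2$ if $a_x^2\ne a_{x'}^2$, and $d=3$ otherwise. There are $c,C,\sigma_0>0$, depending on $L,x,x',\rho$, such that*
$$c\,\sigma^{2-2d}\le\kappa^*(x,x')\le C\sigma^{2-2d}\qquad\text{for all }\sigma\ge\sigma_0 .$$

*Proof.* Suppose the pair is $\kappa$-confusable with $0<\kappa\le1\le\sigma$. Applying Proposition 3.1 to both models gives $|a_x^d-a_{x'}^d|=O(\sigma^{d-1}\sqrt\kappa)$ at all lags in $\{0,\dots,L-1\}$. The left side is a positive constant at some lag, which proves the lower bound. The upper bound is proved in Section 4. □

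The density restriction is necessary. At the packing limit $s$ is periodic, so the dependence is zero and Proposition 3.1 identifies the signal.

The exponent $-4$ is the relevant one for almost every signal. Identify $x$ with the polynomial $x(z)=\sum_i x[i]z^i$.

**Corollary 3.3.** *Let $x$ have nonzero sum and let $0<\rho<1/(2L-1)$. If $x(z)$ has a zero of modulus other than $0$ or $1$, then some $x'\in\mathbb R^L$, not a translate of $x$, satisfies $\kappa^*(x,x')\asymp\sigma^{-4}$ as $\sigma\to\infty$.*

*Proof.* We flip a zero, as in phase retrieval [4]. Replace the corresponding factor $z-r$ by $1-rz$, and do the same for $\bar r$ if $r$ is not real. This preserves the sum and the power spectrum, but changes the multiset of nonzero roots. □

### 3.3 Unrestricted dependence

Let $\tau(u)$ be the upper $u$-quantile of $\mathcal N(0,1)$. Let $\operatorname{res}(\sigma,\rho)$ be the supremum of $\operatorname{dist}(x,x')$ over pairs in $\mathbb R^L$ that are $\kappa$-confusable for some $\kappa$.

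**Proposition 3.4.** *For $\sigma>0$ and $0<\rho<1/(2L)$,*
$$2\sigma\,\tau(L\rho)\le\operatorname{res}(\sigma,\rho)\le2\sqrt2\,\sigma\,\tau\big(\rho/(4L)\big).$$

*Proof.* See Appendix C. □

For fixed $L$ and $\rho\to0$, both bounds have order $\sigma\sqrt{\log(1/\rho)}$. This is also the order of the signal norm at which the false alarms of a matched filter become as rare as the true occurrences.

## 4 Two explanations of the same data

We now prove the upper bound in Theorem 3.2.

### 4.1 Densities and expansions

Divide the data by $\sigma$ and put $t=1/\sigma$. The signals become $tx$ and $tx'$, and the noise has the standard Gaussian law $\mu$ on $\mathbb R^{\mathbb Z}$. All densities are relative to $\mu$. We work on the full-measure set of sequences $w$ of subexponential growth. **Every $o(1)$ is uniform in $w$ as $t\to0$.**

A *vector* is a finitely supported real sequence that does not depend on $t$. We identify it with a Laurent polynomial, so that convolution is multiplication, and we write $u^*(z)=u(1/z)$. Define
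$$(T_uf)(w)=f(w-tu)\,e^{t\langle u,w\rangle-t^2\|u\|_2^2/2},\qquad(\theta f)(w)=f(w[\,\cdot+1]).$$
If $w$ has density $f$, then $w+tu$ has density $T_uf$. If $w$ has density $\theta f$, then $w[\,\cdot+1]$ has density $f$. Both operators preserve integrals, and $T_uT_v=T_{u+v}$ and $\theta T_u=T_{zu}\theta$.

For a constant $c$ and a vector $b$, write $f\simeq[c,b]$ if $f-c-t\langle b,\cdot\rangle$ is $O(t^2)$ in $L^j(\mu)$ for every finite $j$. Such expansions are unique and linear in $f$. If $f\simeq[c,b]$ and $f'\simeq[c',b']$, Hölder's inequality gives
$$ff'\simeq[cc',cb'+c'b],\qquad\theta f\simeq[c,zb],\qquad T_uf\simeq[c,b+cu].$$
The last rule is uniform for $u$ in a bounded finite-dimensional set, on which the maps $T_u:L^{2j}\to L^j$ are uniformly bounded.

To control the tails, set
$$H(w)=\max\Big\{1,\ \sqrt t\,\sup_je^{-t|j|}|w[j]|\Big\},\qquad\chi=1/H,\qquad\chi_b=t\chi\langle b,\cdot\rangle .$$
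A union bound gives $\mu(H>1)\le2\sum_je^{-1/(2t)-|j|}$, so $\chi\simeq[1,0]$. For fixed $i$ and $b$, and for $u$ as above,
$$\theta^iH=(1+o(1))H,\qquad H(w-tu)=H(w)+o(1),\qquad\chi_b=o(1),\qquad\chi_b\simeq[0,b].\tag{4.1}$$
Also $\int\chi_b\,d\mu=0$, because $\chi$ is even.

### 4.2 Total rates

Write $x=gp'$ and $x'=gp$ with $p,p'$ coprime. Since $x(1)=x'(1)\ne0$, we can normalize so that $p(1)=p'(1)=1$. Call a pair of vectors $(b,b')$ *admissible* if both are divisible by $g$ and
$$\Omega=xb^*-x'b'^*\quad\text{satisfies}\quad\Omega^*=-\Omega .$$
The pair $(0,0)$ is admissible. The next lemma supplies the total rates at which the sweep adds $x$ and subtracts $x'$.

**Lemma 4.1.** *Let $(b,b')$ be admissible. For all small $t$ there are functions $F,F',\psi$ with*
$$(T_x-1)F-(T_{x'}-1)F'=(\theta-1)\psi\tag{4.2}$$
*and with the following properties:*

1. *$\int F\,d\mu=\int F'\,d\mu=1$ and $\int\psi\,d\mu=0$.*
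2. *$0\le F,F'\le1+o(1)$, and $(T_x-1)F$, $(T_{x'}-1)F'$ and $\psi$ are $o(1)$.*
3. *$F\simeq[1,b-x/2]$, $F'\simeq[1,b'-x'/2]$, and $\psi$ has an expansion with constant term zero.*

*Proof.* See Appendix B. □

### 4.3 Two clocks

We enforce separation with one clock for each signal. A clock is a Markov chain on $\{0,\dots,n_{\max}\}$. From state $n$ it resets to $0$ with probability $\eta$, and otherwise goes to $\min(n+1,n_{\max})$. Let $P$ be its transition matrix, $\pi$ its stationary law, and $(A_i)$ a stationary trajectory. The states $A_i$ and $A_j$ are independent when $|i-j|\ge n_{\max}$.

Call $n<n_{\max}$ *active* if it is a positive multiple of $2L-1$. Along any possible trajectory, visits to active states are at least $2L-1$ steps apart. Since $\pi(n)=\eta(1-\eta)^n$ for $n<n_{\max}$, the total mass of the active states tends to $1/(2L-1)$ as $n_{\max}\to\infty$ and then $\eta\to0$. Fix these parameters so that the mass exceeds $\rho$. Let $q(n)$ equal $q_0\in(0,1)$ on active states and zero elsewhere, with $\sum_n\pi(n)q(n)=\rho$.

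For pairs of clock states $\alpha=(n,n')$ and $\tilde\alpha=(\tilde n,\tilde n')$, put $\pi_\alpha=\pi(n)\pi(n')$ and $P_{\alpha\tilde\alpha}=P(n,\tilde n)P(n',\tilde n')$. Define the vectors
$$\lambda_n=x\sum_{i\le0}\mathbb E[q(A_i)-\rho\mid A_0=n]\,z^i,\qquad\lambda'_n=x'\sum_{i\ge0}\mathbb E[q(A_i)-\rho\mid A_0=n]\,z^i,\qquad h=\rho\,\frac{x'-x}{1-z}.$$
All are divisible by $g$; for $h$ this follows from $p(1)=p'(1)$. The following vectors will give the first-order conditional means of $w$ during the sweep:
$$\begin{aligned}
m_\alpha^-&=\lambda_n+\lambda'_{n'}+h-(q(n)-\rho)x,\\
m_\alpha^+&=\lambda_n+\lambda'_{n'}+zh-(q(n')-\rho)x',\\
m_{\alpha\tilde\alpha}&=\lambda_n+z(\lambda'_{\tilde n'}+h).
\end{aligned}$$
By the Markov property,
$$\mathbb E[z\lambda'_{A_1}\mid A_0=n]=\lambda'_n-(q(n)-\rho)x',\qquad\mathbb E[\lambda_{A_0}\mid A_1=n]=z\big(\lambda_n-(q(n)-\rho)x\big).$$
Together with $zh-h=\rho(x-x')$, this yields
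$$m_\alpha^+-m_\alpha^-=q(n)x-q(n')x',\qquad\sum_{\tilde\alpha}P_{\alpha\tilde\alpha}m_{\alpha\tilde\alpha}=m_\alpha^+,\qquad\sum_\alpha\pi_\alpha P_{\alpha\tilde\alpha}m_{\alpha\tilde\alpha}=\pi_{\tilde\alpha}\,zm^-_{\tilde\alpha}.\tag{4.3}$$

Let $\Gamma=\rho^{-1}\sum_{i\ge1}\operatorname{Cov}(q(A_0),q(A_i))z^i$. Since $\lambda_n$ and $\lambda'_n$ have mean zero under $\pi$,
$$m:=\frac1\rho\sum_\alpha\pi_\alpha q(n)m_\alpha^-=x\Gamma^*+h,\qquad m':=\frac1\rho\sum_\alpha\pi_\alpha q(n')m_\alpha^+=x'\Gamma+zh .$$
Equality of the power spectra enters only through the next lemma.

**Lemma 4.2.** *If $a_x^2=a_{x'}^2$, then $(m+x/2,\ m'+x'/2)$ is admissible.*

*Proof.* Divisibility by $g$ is clear. The hypothesis says $xx^*=x'x'^*$, so
$$\Omega=xx^*(\Gamma-\Gamma^*)+\rho\,\frac{z\,xx'^*+x'x^*-(1+z)xx^*}{z-1}.$$
Under $z\mapsto1/z$, the first term changes sign. The numerator of the second is multiplied by $1/z$, and its denominator by $-1/z$. □

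### 4.4 The sweep

Apply Lemma 4.1 with $(b,b')=(0,0)$ if $d=2$, and with the pair of Lemma 4.2 if $d=3$. Distribute the rates over the clock states by setting
$$F_\alpha=\pi_\alpha q(n)\,F\,\big(1+\chi_{m_\alpha^--m}\big),\qquad F'_\alpha=\pi_\alpha q(n')\,F'\,\big(1+\chi_{m_\alpha^+-m'}\big).$$
These functions are nonnegative, and they sum to $\rho F$ and $\rho F'$. Put
$$\Delta_\alpha=(T_x-1)F_\alpha-(T_{x'}-1)F'_\alpha .$$
Both terms of $\Delta_\alpha$ are $o(1)$, by Lemma 4.1 and (4.1). By (4.2) and (4.3),
$$\sum_\alpha\Delta_\alpha=\rho(\theta-1)\psi,\qquad\Delta_\alpha\simeq\big[0,\pi_\alpha(m_\alpha^+-m_\alpha^-)\big].$$

**Lemma 4.3.** *There are functions $J_{\alpha\tilde\alpha}$, vanishing when $P_{\alpha\tilde\alpha}=0$ and with integrals summing to one, such that*
$$J_{\alpha\tilde\alpha}=\pi_\alpha P_{\alpha\tilde\alpha}+o(1),\qquad J_{\alpha\tilde\alpha}\simeq\pi_\alpha P_{\alpha\tilde\alpha}[1,m_{\alpha\tilde\alpha}],$$
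*and, for every $\alpha$,*
$$(\partial J)_\alpha:=\sum_{\tilde\alpha}J_{\alpha\tilde\alpha}-\theta^{-1}\sum_{\tilde\alpha}J_{\tilde\alpha\alpha}=\Delta_\alpha .\tag{4.4}$$

*Proof.* Start from $J^0_{\alpha\tilde\alpha}=\pi_\alpha P_{\alpha\tilde\alpha}(1+\chi_{m_{\alpha\tilde\alpha}})$. By (4.3), the residual $R_\alpha=\Delta_\alpha-(\partial J^0)_\alpha$ is $o(1)$, has integral zero, and satisfies $R_\alpha\simeq[0,0]$. Moreover,
$$\sum_\alpha R_\alpha=(\theta-1)\zeta,\qquad\text{where}\quad\zeta=\rho\psi-\theta^{-1}\Big(\sum_{\alpha,\tilde\alpha}J^0_{\alpha\tilde\alpha}-1\Big).$$
The function $\zeta$ is $o(1)$, has integral zero, and has an expansion $[0,u]$. Uniqueness of expansions gives $(z-1)u=0$, so $u=0$.

Every pair of states can reset to $\alpha_0=(0,0)$. Define $J$ by adding $R_\alpha$ to $J^0_{\alpha\alpha_0}$ for every $\alpha$, and then adding $\zeta$ to the entry $(\alpha_0,\alpha_0)$. For $\alpha\ne\alpha_0$, this increases $(\partial J^0)_\alpha$ by $R_\alpha$. At $\alpha_0$ the increase is
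$$R_{\alpha_0}+\zeta-\theta^{-1}\Big(\sum_\alpha R_\alpha+\zeta\Big)=R_{\alpha_0}.$$
Hence (4.4) holds. □

Define
$$D_\alpha^-=\theta^{-1}\sum_{\tilde\alpha}J_{\tilde\alpha\alpha},\qquad D_\alpha=D_\alpha^-+(T_x-1)F_\alpha,\qquad D_\alpha^+=D_\alpha-(T_{x'}-1)F'_\alpha .$$
All three equal $\pi_\alpha+o(1)$. By (4.4), $D_\alpha^+=\sum_{\tilde\alpha}J_{\alpha\tilde\alpha}$. By (4.3), $D_\alpha^\pm\simeq\pi_\alpha[1,m_\alpha^\pm]$.

The *sweep* is a Markov chain on pairs $(\alpha,w)$. Each step has three stages, in which all functions are evaluated at the current $w$.

1. With probability $F_\alpha/D_\alpha^-$, add $tx$ to $w$.
2. With probability $T_{x'}F'_\alpha/D_\alpha$, subtract $tx'$ from $w$.
3. Move the clocks to $\tilde\alpha$ with probability $J_{\alpha\tilde\alpha}/D_\alpha^+$, and replace $w$ by $w[\,\cdot+1]$.

For small $t$ these are probabilities, and the first two are at most $q_0+o(1)<1$. The stages carry the density $D^-$ to $D$, then to $D^+$, then back to $D^-$. So there is a stationary trajectory $(\alpha_k,w_k)_{k\in\mathbb Z}$ with marginal density $D^-$.

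This chain is ergodic. It suffices to show that a bounded function $f$ of the state that is almost surely unchanged by a step is constant. From every state there is positive probability of adding nothing, subtracting nothing and resetting both clocks. Hence $f(\alpha,w)=f(\alpha_0,w[\,\cdot+1])$ for all $\alpha$ and almost all $w$. Ergodicity of $\mu$ under the shift now makes $f$ constant.

Let $s[k]$ and $s'[k]$ indicate an addition and a subtraction at step $k$. Both are determined by $w_k$ and $w_{k+1}$. They have mean $\rho$, by Lemma 4.1(1), and the clocks enforce their separation. The sequences $\hat w_k=w_k[\,\cdot-k]$ satisfy
$$\hat w_{k+1}=\hat w_k+t\,s[k]\,z^kx-t\,s'[k]\,z^kx'.$$
Entry $j$ changes only at steps $j-L<k\le j$. Therefore $\varepsilon=\lim_{k\to-\infty}\hat w_k$ and $\varepsilon'=\lim_{k\to\infty}\hat w_k$ exist entrywise, and
$$tx*s+\varepsilon=tx'*s'+\varepsilon'.\tag{4.5}$$

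For a bounded function $f$ of finitely many entries, the mixing property of $\mu$ gives
$$\mathbb Ef(\hat w_k)=\int(\theta^{-k}f)\sum_\alpha D_\alpha^-\,d\mu\ \longrightarrow\ \int f\,d\mu\qquad(k\to\pm\infty).$$
Thus both $\varepsilon$ and $\varepsilon'$ have law exactly $\mu$. The pairs $(s,\varepsilon)$ and $(s',\varepsilon')$ are shift-equivariant functions of an ergodic chain, so they are placements. By (4.5), they produce the same data.

### 4.5 The dependence

Write $\alpha_k=(n_k,n'_k)$ and $U=(n_0,s[0],n_1,\dots,s[N-1],n_N)$. Let $Q$ be the law of such a record when the clock is stationary with transition matrix $P$ and, given the clock, the $s[k]$ are independent with means $q(n_k)$. Then
$$I\big(s[0{:}N];\varepsilon[0{:}N]\big)\le I(U;\varepsilon)\le\mathbb E\,\mathrm{KL}\big(\operatorname{law}(U\mid\varepsilon)\,\|\,Q\big).$$
Expand the right side by the chain rule. The term of $n_0$ is at most $\max_n\log(1/\pi(n))$. When any later entry is drawn, the past of the sweep determines $\varepsilon$ and all earlier entries. By convexity, conditioning on this whole past can only increase the corresponding term. The conditional probabilities of $s[k]=1$ and of $n_{k+1}=\tilde n$ are then
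$$\frac{F_\alpha}{D_\alpha^-}\qquad\text{and}\qquad\frac{\sum_{\tilde n'}J_{\alpha\tilde\alpha}}{D_\alpha^+}.\tag{4.6}$$
Their reference values under $Q$ are $q(n)$ and $P(n,\tilde n)$.

For $(s',\varepsilon')$, read the analogous record backwards and condition on the future of the sweep, which determines $\varepsilon'$. By the Markov property and Bayes' rule, the conditional probabilities of $s'[k]=1$ and of $n'_k=n'$ are
$$\frac{F'_\alpha}{D_\alpha^+}\qquad\text{and}\qquad\frac{\sum_nJ_{\alpha\tilde\alpha}}{\theta D^-_{\tilde\alpha}}.\tag{4.7}$$
Their reference values are $q(n')$ and $\pi(n')P(n',\tilde n')/\pi(\tilde n')$.

All denominators, and the densities of the states, are bounded above and away from zero. The vector $m_{\alpha\tilde\alpha}$ depends on neither $\tilde n$ nor $n'$, so (4.3) gives
$$\sum_{\tilde n'}J_{\alpha\tilde\alpha}\simeq\pi_\alpha P(n,\tilde n)[1,m_\alpha^+],\qquad\sum_nJ_{\alpha\tilde\alpha}\simeq\pi(\tilde n)\pi(n')P(n',\tilde n')[1,zm^-_{\tilde\alpha}].$$
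Hence the clock probabilities in (4.6) and (4.7) are within $O(t^2)$ of their reference values in $L^2$. Next,
$$F_\alpha\simeq\pi_\alpha q(n)\big[1,\ m_\alpha^-+b-x/2-m\big],\qquad F'_\alpha\simeq\pi_\alpha q(n')\big[1,\ m_\alpha^++b'-x'/2-m'\big].$$
So the other two probabilities are within $O(t)$ of their reference values in $L^2$. When $d=3$, our choice of $(b,b')$ cancels the first-order error and improves this to $O(t^2)$.

Each conditional probability vanishes when its reference value does, and the positive reference values do not depend on $t$. Bounding relative entropy by the chi-squared divergence, every term after the first is $O(t^{2d-2})$. Both placements therefore have dependence $O(\sigma^{2-2d})$. This completes the proof of Theorem 3.2. □

## 5 Open questions

Our placements look ahead: the decision to start an occurrence at $k$ uses noise entries on both sides of $k$. If occurrences can only be triggered by earlier noise, Proposition 3.1 still applies but the construction does not. We do not know the threshold in that model.

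Theorem 3.2 does not cover signals with zero sum, mixtures of several signals, or images. It also leaves open how the constants depend on $L$ and $\rho$, and whether $\sigma^{2d-2}\kappa^*$ converges.

## 6 Connection with the cryo-EM problem

The model of [5] was proposed as a step towards reconstructing a molecule directly from micrographs. Skipping particle picking avoids the selection bias analyzed in [3]. Our results concern a similar bias that would be present in the specimen itself, if the positions of the particles were related to the background.

In the one-dimensional model, an amount of information per occurrence of the order of the squared signal-to-noise ratio can make a positive signal indistinguishable from its mirror image. Collecting more data does not help. This is a worst-case statement, and we make no claim that real specimens behave like our construction.

## References

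[1] K. Abraham, A. Balanov, T. Bendory, and C. Esteve-Yagüe. Sample complexity analysis of multi-target detection via Markovian and hard-core multi-reference alignment. arXiv:2510.17775, 2025.

[2] A. Balanov, S. Kreymer, and T. Bendory. A note on the sample complexity of multi-target detection. arXiv:2501.11980, 2025.

[3] A. Balanov, A. Zabatani, and T. Bendory. Structure from noise: Confirmation bias in particle picking in structural biology. arXiv:2507.03951, 2025.

[4] R. Beinert and G. Plonka. Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes. *Journal of Fourier Analysis and Applications*, 21(6):1169–1198, 2015.

[5] T. Bendory, N. Boumal, W. Leeb, and A. Singer. Estimation below the detection limit. Manuscript, May 2018.

[6] T. Bendory, N. Boumal, W. Leeb, E. Levin, and A. Singer. Multi-target detection with application to cryo-electron microscopy. arXiv:1903.06022, 2019.

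[7] P. J. Burke. The output of a queuing system. *Operations Research*, 4(6):699–704, 1956.

[8] C. de Boor, K. Höllig, and S. Riemenschneider. *Box Splines*. Springer, 1993.

[9] T.-Y. Lan, T. Bendory, N. Boumal, and A. Singer. Multi-target detection with an arbitrary spacing distribution. arXiv:1905.03176, 2019.

[10] A. Little, D. Sanz-Alonso, M. Sweeney, and R. Yang. Functional multi-target detection via bispectrum inversion. arXiv:2605.31579, 2026.

[11] S. Mendelson, G. Paouris, and R. Vershynin. Can we spot a fake? Preprint, 2024.

[12] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

[13] G. Smirnov. Detecting adversarial attacks on random samples. arXiv:2408.06166, 2024.

## A Proof of Proposition 3.1

Let $\Lambda=\{-(L-1),\dots,2L-2\}$. Let $\nu$ be the law of $\varepsilon|_\Lambda$ given $s[0]=1$, and $\nu_0$ its unconditional law.

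Given $s[0{:}N]$, list the windows $i+\Lambda\subset[0,N)$ with $s[i]=1$ from left to right. The even-numbered windows are disjoint, and so are the odd-numbered ones. Relative entropy with respect to a product measure is superadditive over disjoint sets of coordinates. Using this and then convexity,
$$2I\big(s[0{:}N];\varepsilon[0{:}N]\big)\ge\sum_{i:\ i+\Lambda\subset[0,N)}\mathbb E\Big[s[i]\,\mathrm{KL}\big(\operatorname{law}(\varepsilon|_{i+\Lambda}\mid s[0{:}N])\,\|\,\nu_0\big)\Big]\ge(N-3L+3)\,\rho\,\mathrm{KL}(\nu\|\nu_0).$$
Thus $\mathrm{KL}(\nu\|\nu_0)\le2\kappa$.

Let $f$ be $\varepsilon[i]/\sigma$ or $\varepsilon[i]\varepsilon[j]/\sigma^2-\delta[i-j]$, with $i,j\in\Lambda$. Then $\log\mathbb E_{\nu_0}e^{\lambda f}\le2\lambda^2$ for $|\lambda|\le1/4$. The Donsker–Varadhan inequality gives $\lambda\mathbb E_\nu f\le2\kappa+2\lambda^2$. Taking $\lambda=\pm\sqrt\kappa/4$,
$$|\mathbb E_\nu f|\le9\sqrt\kappa.\tag{A.1}$$

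Put $u=x*s$. For $|i-j|\le L-1$, separation implies
$$u[i]=\sum_kx[k]\,s[i-k],\qquad u[i]u[j]=\sum_kx[k]x[k+j-i]\,s[i-k],$$
and similarly for three factors. Now expand the moments of $y=u+\varepsilon$. The terms containing only $u$ give $\rho a_x^d$, and those containing only $\varepsilon$ are Gaussian moments. In a mixed term, condition on $s[i-k]=1$. The noise indices then lie in $i-k+\Lambda$, so (A.1) applies.

At order two, each of the two mixed terms is at most $9\rho\|x\|_1\sigma\sqrt\kappa$ in absolute value. At order three, each of the three terms with one noise factor is at most $9\rho\|x\|_2^2\sigma\sqrt\kappa$. Each of the three terms with two noise factors is within $9\rho\|x\|_1\sigma^2\sqrt\kappa$ of its value under independence. □

## B Proof of Lemma 4.1

**Loops.** A *move* is a pair $v=(e_v,i_v)$ consisting of a sign and an integer. Put $u_v=z^{i_v}x$ if $e_v=+1$, and $u_v=z^{i_v}x'$ if $e_v=-1$. A *loop* is a finite list of moves with integrable functions $C_v$, of either sign, such that
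$$\sum_ve_v(T_{u_v}-1)C_v=0 .$$
Given a loop, set
$$F=\sum_{e_v=+1}\theta^{-i_v}C_v,\qquad F'=\sum_{e_v=-1}\theta^{-i_v}C_v .\tag{B.1}$$
Then
$$(T_x-1)F-(T_{x'}-1)F'=\sum_ve_v(\theta^{-i_v}-1)(T_{u_v}-1)C_v .$$
Each $\theta^{-i}-1$ is $\theta-1$ times a Laurent polynomial in $\theta$. Hence (4.2) holds with $\psi$ a fixed linear combination of shifts of the functions $(T_{u_v}-1)C_v$. In particular $\int\psi\,d\mu=0$.

We concatenate loops of two kinds. In both, every $C_v$ will have an expansion and every $(T_{u_v}-1)C_v$ will be $o(1)$. This gives the claims about $\psi$, $(T_x-1)F$ and $(T_{x'}-1)F'$.

**Square loops.** By Bézout's identity, $b$ and $b'$ are linear combinations of the vectors $u_v$. Since $\Omega^*=-\Omega$,
$$\Omega=\tfrac12(xb^*-bx^*)-\tfrac12(x'b'^*-b'x'^*).$$
So $\Omega$ is a finite sum of terms $c\,(u_vu_{v'}^*-u_{v'}u_v^*)$ with real $c$. Let $f=\max(2-H,0)$, so that $f\simeq[1,0]$. For each term take the two moves $v,v'$ with
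$$C_v=c\,e_v(T_{u_{v'}}-1)f,\qquad C_{v'}=-c\,e_{v'}(T_{u_v}-1)f .$$
This is a loop because translations commute.

On $\{H\le3\}$ we have $t\langle u,w\rangle=O(\sqrt t)$ for each vector $u$. With (4.1), this gives $T_uf-f=o(1)$ everywhere. Thus $C_v$ and $(T_{u_v}-1)C_v$ are $o(1)$, and likewise for $v'$. The contributions of the square loops to (B.1) are $o(1)$, have integral zero, and vanish where $H>3$.

Let $[0,b_1]$ and $[0,b_1']$ be the expansions of these contributions. Since $C_v\simeq[0,c\,e_vu_{v'}]$ and $C_{v'}\simeq[0,-c\,e_{v'}u_v]$, we get $xb_1^*-x'b_1'^*=\Omega$. Therefore $p'(b-b_1)^*=p\,(b'-b_1')^*$. As $p$ and $p'$ are coprime, there is a vector $r$ with
$$b-b_1=p^*r,\qquad b'-b_1'=p'^*r .\tag{B.2}$$

**The main loop.** Take the moves $(+1,i)$ with weights $p_v=p[i]\ne0$, and the moves $(-1,i)$ with weights $p_v=p'[i]\ne0$. The weights may be negative. They satisfy $\sum_ve_vp_vu_v=xp-x'p'=0$. Define
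$$B_v=\prod_{v'\ne v}\int_0^1T_{\lambda u_{v'}}\,d\lambda .$$
Then
$$\sum_ve_vp_v(T_{u_v}-1)B_v=0 .\tag{B.3}$$
Indeed, the left side integrates $T_u$ against a compactly supported signed measure on the span of the $u_v$. The Laplace transform of that measure at $\omega$ is
$$\Big(\sum_ve_vp_v\langle u_v,\omega\rangle\Big)\prod_v\frac{e^{\langle u_v,\omega\rangle}-1}{\langle u_v,\omega\rangle}=0 .$$

By (B.3), $C_v=p_vB_v\Psi$ is a loop for every integrable $\Psi$. We choose $\Psi$ so that the sums (B.1) are positive for all $w$, despite the signs of the weights. Let $\beta(\xi)=\xi/(e^\xi-1)$. We use the elementary facts
$$\frac1{\beta(\xi)}=\int_0^1e^{\lambda\xi}\,d\lambda,\qquad e^\xi\beta(\xi)=\beta(\xi)+\xi,\qquad|\beta(\xi)-1|\le|\xi|,\qquad\beta(\xi)=1-\frac\xi2+O(\xi^2).$$
The first shows that $\log\beta$ is $1$-Lipschitz. Put $\xi_v=t\langle u_v,\cdot\rangle$ and
$$\Psi=c_t\,\chi\,(1+\chi_r)\prod_v\beta(\xi_v),$$
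where $c_t=1+O(t^2)$ makes the integral equal to one. Then $\Psi\simeq[1,r-\frac12\sum_vu_v]$, and hence
$$B_v\Psi\simeq[1,r-u_v/2].\tag{B.4}$$

By (4.1) and the Lipschitz bound, $\Psi(w-tu)=(1+o(1))\Psi(w)$ for $u$ in a bounded subset of the span. Thus $T_u\Psi=(1+o(1))e^{t\langle u,\cdot\rangle}\Psi$. Averaging over $u$ cancels all but one of the factors $\beta$:
$$B_v\Psi=(1+o(1))\,\chi\,\beta(\xi_v),\qquad T_{u_v}B_v\Psi=(1+o(1))\,\chi\,\big(\beta(\xi_v)+\xi_v\big).$$
Since $\chi\xi_v=o(1)$, both expressions equal $\chi+o(1)$. So $(T_{u_v}-1)C_v=o(1)$.

Finally, $\theta^{-i}\chi=(1+o(1))\chi$ and $\sum_ip[i]=1$. The contribution of the main loop to $F$ is therefore
$$\sum_ip[i]\,\theta^{-i}B_{(+1,i)}\Psi=(1+o(1))\,\chi\,\beta\big(t\langle x,\cdot\rangle\big)=\chi+o(1).$$
The middle expression shows that it is positive everywhere. The last shows that it is at most $1+o(1)$, and at least $1/4$ where $H\le3$. Adding the square loops thus gives $0\le F\le1+o(1)$ and $\int F\,d\mu=1$. By (B.4) and (B.2),
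$$F\simeq[1,\ p^*r-x/2+b_1]=[1,\ b-x/2].$$
The same argument applies to $F'$. □

## C Proof of Proposition 3.4

**Upper bound.** Couple the two models so that they produce the same $y$. Then $\varepsilon'-\varepsilon=x*s-x'*s'$. On the event $s[0]=1$, there is at most one $j$ with $|j|\le L-1$ and $s'[j]=1$. Put $v=x-z^jx'$ if there is one, and $v=x$ otherwise. By separation, $\varepsilon'-\varepsilon$ agrees with $v$ on the support of $v$.

One of these $2L$ cases has probability at least $\rho/(2L)$. Fix it, so that $v$ is deterministic. In this case $\langle\varepsilon'-\varepsilon,v\rangle=\|v\|_2^2$, so either $\langle\varepsilon',v\rangle$ or $-\langle\varepsilon,v\rangle$ is at least $\|v\|_2^2/2$. A union bound gives
$$\|v\|_2\le B:=2\sigma\,\tau\big(\rho/(4L)\big).$$
Hence either $\operatorname{dist}(x,x')\le B$ or $\|x\|_2\le B$. The same holds with $x$ and $x'$ exchanged. If both norms are at most $B$, a translation that makes the supports disjoint gives $\operatorname{dist}(x,x')\le\sqrt2B$.

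**Lower bound.** Let $a=2\sigma\tau(L\rho)>0$, $x=\sqrt2\,a\,(1,0,\dots,0)$ and $x'=(x+zx)/2$. Put $v=x'-x=zx-x'$, so that $\|v\|_2=\operatorname{dist}(x,x')=a$.

Cut $\mathbb Z$ into blocks of length $2L$, with a uniformly random offset independent of $\varepsilon$. In the block starting at $k$, let $\xi=\langle\varepsilon,z^kv\rangle/a$, and let $\varphi$ be the density of $\mathcal N(0,\sigma^2)$. Independently in each block, perform a Metropolis step:

- With probability $\frac12\min\{1,\varphi(\xi+a)/\varphi(\xi)\}$, set $s[k+1]=s'[k]=1$ and $\varepsilon'=\varepsilon+z^kv$ on the block.
- With probability $\frac12\min\{1,\varphi(\xi-a)/\varphi(\xi)\}$, set $s[k]=s'[k]=1$ and $\varepsilon'=\varepsilon-z^kv$ on the block.
- Otherwise, place nothing and set $\varepsilon'=\varepsilon$ on the block.

By detailed balance, $\varepsilon'$ has the same law as $\varepsilon$, and by construction $x*s+\varepsilon=x'*s'+\varepsilon'$. A block receives an occurrence with probability $\int\min\{\varphi(\xi),\varphi(\xi+a)\}\,d\xi=2L\rho$, so both densities equal $\rho$. Occurrences start at least $2L-1$ entries apart. Both pairs consist of i.i.d. blocks with a uniform offset, so they are stationary and ergodic. □
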